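# Parallel Learning of Firing Times from a Single Timing Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruf and Schmitt proved that one synapse with a linear response can learn one firing time from the difference between an actual and a desired spike. We show that, if this error is shared among the synapses in proportion to their contributions to the potential, their theorem holds for any number of synapses and any finite realizable set of recurring patterns. The learning rate is the same, and convergence remains geometric. For general responses and arbitrary pattern sequences we bound the total squared timing error, also under noise, provided some weight vector crosses the threshold at the desired times with uniformly positive steepness. For $n$ synapses with linear responses, at most one spike each per cycle, and normalized total target weight $k\le\sqrt n$, the noise-free bound is of order $k\log n$. This is optimal among all learning algorithms, while additive rules started from equal weights incur order $n$. A time-discounted version of the rule learns realizable spike trains in recurrent networks with delays in which every neuron is supervised.

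**Key words:** Hebbian learning, multiplicative update, on-line learning, spiking neuron, supervised learning, temporal coding

## 1. Introduction

The visual system classifies complex scenes so quickly that each neuron involved has time for very few spikes [17]. This suggests that individual firing times carry information, and it makes it important to know whether a neuron can be taught *when* to fire by signals that are themselves firing times.

Ruf and Schmitt [16] gave an early rigorous answer. Let a neuron $v$ have a single synapse with a linearly rising response and a weight in $[w_{\min},w_{\max}]$, and let $\theta$ be the distance from the resting potential to the threshold. Suppose that one pattern is presented repeatedly, and that $v$ fires at $t_v$ instead of the desired time $t_0$. Their main theorem says that the rule $\Delta w=\eta(t_v-t_0)$ converges geometrically whenever $0<\eta\le w_{\min}^2/\theta$. They point out that with several synapses it is unclear how to divide the error. Their parallel rule therefore uses no error, and supplies each synapse with a code for its target weight. They also leave the analysis of noise open.

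Many supervised rules have been proposed since, among them SpikeProp [3], ReSuMe [15] and the chronotron [6], whose I-learning variant scales weight changes by synaptic currents. For many synapses the evidence for these rules comes mainly from simulations, as does the evidence for global convergence of Banerjee's gradient rule [2]. Legenstein and Maass [12] showed that standard spike-timing-dependent plasticity with a teacher has no worst-case guarantee like that of the perceptron, whereas Albers et al. [1] realized the perceptron rule with other forms of such plasticity. The closest results we know are those of Memmesheimer et al. [14]. One of their algorithms attains exact firing times by projecting the whole weight vector onto linear constraints. The other is a local additive rule that corrects the first error of each trial and learns spike trains, also in recurrent networks, up to a tolerance fixed in advance. Recent guarantees for multiplicative rules concern other tasks, namely classification in Hawkes networks [9] and unsupervised selection of an input [5].

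In this article each synapse receives the fraction of the timing error that equals its fraction of the potential at the moment of firing. For one synapse this is exactly the rule of [16]. We prove that their theorem, with its bound on $\eta$ unchanged, extends to any number of synapses and any finite realizable set of recurring patterns. Neither a projection onto the constraints nor a tolerance is needed. We also bound the total squared error on arbitrary realizable sequences of patterns. For linear responses and targets of moderate total weight, this bound is optimal up to a constant factor. It is logarithmic in the number of synapses on tasks where additive rules, including the local rule of [14], have linear error when started from equal weights.

Multiplicative updates and their analysis by relative entropy come from Littlestone [13] and Kivinen and Warmuth [10]. Helmbold et al. [7] treated neurons that apply a fixed transfer function to an inner product. A firing time is not of that form, since the vector entering the inner product is read at a time that depends on the weights, possibly discontinuously. Our main observation is that the learner's potential at this time is known to equal the threshold. The error bound therefore needs a steepness condition only on the potential of the target.

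Section 2 describes the model, and Section 3 contains the main theorem. Section 4 adds noise and inhibition, Section 5 proves the lower bounds, and Section 6 treats spike trains in fully supervised recurrent networks.

## 2. Basic Assumptions and Definitions

A neuron $v$ has $n$ synapses with weights in an interval $I=[w_{\min},w_{\max}]$, where $w_{\min}\geq 0$. The interval may be unbounded above. Initial weights are positive, and a weight that leaves $I$ in an update is reset to the nearer endpoint. Synapse $i$ has a continuous response function $\varepsilon_i$ that vanishes on $(-\infty,0]$. It is *excitatory* if $\varepsilon_i\ge0$ and *inhibitory* if $\varepsilon_i\le0$. We call the responses *linear* if $\varepsilon_i(t)=\max(t,0)$. This is the regime of [16], where firing takes place during the initial linear segment.

A *pattern* consists of a learning cycle $[0,T]$, finite sets $F_i\subseteq[0,T]$ of spike arrival times, and a desired firing time $t_0\in(0,T)$. The *trace* of synapse $i$ and the potential, measured from rest, are

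$$x_i(t)=\sum_{s\in F_i}\varepsilon_i(t-s),\qquad P_w(t)=w\cdot x(t).$$

The firing time $t_v$ is the first time at which $P_w$ reaches $\theta>0$. A neuron that stays silent is made to fire at $t_v=T$. In both cases the error $e=t_v-t_0$ satisfies

$$e\,(\theta-P_w(t_v))\ge0. \tag{1}$$

We write $w^{(m)}$ and $e_m$ for the weights and the error in cycle $m\ge1$.

A vector $z\in I^n$ *realizes the pattern with rise time* $\tau$ if $T\le t_0+\tau$ and

$$(t-t_0)(P_z(t)-\theta)\ge\frac{\theta}{\tau}(t-t_0)^2\qquad\text{for all }t\in[0,T]. \tag{2}$$

Then $P_z$ first reaches $\theta$ at $t_0$. Setting $t=0$ gives $t_0\le\tau$, and since $t_v>0$ we have $-\tau<e\le\tau$.

For linear responses, condition (2) asks for nothing beyond the correct firing time. Indeed, $P_z$ is convex and $P_z(0)=0$. So if $P_z(t_0)=\theta$, all difference quotients at $t_0$ are at least $\theta/t_0$, and any $\tau\ge\max(t_0,T-t_0)$ will do.

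For general responses, suppose that $P_z$ first reaches $\theta$ at $t_0$ and has a positive derivative there. If $T$ is close enough to $t_0$, the difference quotient at $t_0$ extends to a positive continuous function on $[0,T]$. Hence (2) holds for some $\tau$. The potential need not be monotone.

We measure progress by the relative entropy

$$D(z,w)=\sum_i\Big(z_i\ln\frac{z_i}{w_i}-z_i+w_i\Big),\qquad 0\ln0=0 .$$

It is nonnegative and convex in $w$. Its $i$-th term decreases as $w_i$ moves towards $z_i$, so resetting weights to $I$ does not increase it when $z\in I^n$. A bound on $D(z,w)$ bounds the entries of $w$ from above, and also away from zero if all entries of $z$ are positive. Finally, $\ln s\le s-1$ gives

$$D(z,w)\le\sum_i (z_i-w_i)^2/w_i. \tag{3}$$

## 3. Parallel Learning

In this section all synapses are excitatory. After each cycle they are all changed by

$$\Delta w_i=\eta\,(t_v-t_0)\,\frac{w_ix_i(t_v)}{\theta}. \tag{4}$$

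When $v$ reaches its threshold, the fractions $w_ix_i(t_v)/\theta$ sum to one. Thus (4) divides the change $\eta(t_v-t_0)$ of [16] among the synapses. Apart from the common time difference, a synapse needs only its own postsynaptic potential. The time $t_0$ may be signalled by a separate teacher spike or, as in [16], by a second presynaptic spike, which then belongs to $F_i$.

Let $X>0$ be an upper bound for $x_i(t_v)$ over all synapses and cycles. Any uniform bound on the traces will do. If $w_{\min}>0$ we may always take $X=\theta/w_{\min}$, because $w_ix_i(t_v)\le\theta$. A sequence of patterns is *recurring* if it is taken from a finite set and, for some $L$, every member of that set occurs in any $L$ consecutive cycles.

THEOREM 1. *Let a neuron with $n$ excitatory synapses receive an arbitrary sequence of patterns, all realized by $\widetilde w\in I^n$ with rise time $\tau$. Let $0<\eta\le\theta/(X\tau)$. Then, from any positive initial vector in $I^n$, rule (4) has the following properties.*

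*(a) The errors satisfy*

$$\sum_{m\ge1}e_m^2\le\frac{3\tau}{\eta}\,D(\widetilde w,w^{(1)}). \tag{5}$$

*(b) Suppose also that $\widetilde w$ is positive and the sequence is recurring. Suppose that either the responses are linear, or they are Lipschitz continuous and the vectors $x(t_0)$ of the patterns span $\mathbf R^n$. Then the weights converge geometrically to a vector that realizes all the patterns, and the errors tend to zero geometrically.*

*Proof.* (a) Consider a cycle with positive weights $w$, and let $z$ be any vector that realizes its pattern with rise time $\tau$. Put

$$y=e/\tau\in(-1,1],\qquad a_i=\eta\tau x_i(t_v)/\theta\in[0,1].$$

Before resetting, the new weights are $w_i'=w_i(1+a_iy)>0$. By concavity $\ln(1+a_iy)\ge a_i\ln(1+y)$, and hence

$$
\begin{aligned}
D(z,w)-D(z,w')&=\sum_i z_i\ln(1+a_iy)-y\sum_iw_ia_i\\
&\ge\frac{\eta\tau}{\theta}\Big(P_z(t_v)\ln(1+y)-yP_w(t_v)\Big).
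\end{aligned}
$$

If $y>0$, then (2) gives $P_z(t_v)\ge\theta(1+y)$, and the logarithm is positive. If $y<0$, then (2) gives $P_z(t_v)\le\theta(1+y)$, and the logarithm is negative. In both cases, and trivially for $y=0$,

$$P_z(t_v)\ln(1+y)\ge\theta(1+y)\ln(1+y).$$

Furthermore $yP_w(t_v)\le y\theta$ by (1). By Taylor's formula,

$$(1+y)\ln(1+y)-y=y^2\int_0^1\frac{1-s}{1+sy}\,ds\ge(2\ln2-1)y^2\ge\frac{y^2}{3}.$$

Since resetting does not increase $D$, we obtain

$$D(z,w^{(m)})-D(z,w^{(m+1)})\ge\frac{\eta}{3\tau}\,e_m^2. \tag{6}$$

Summing (6) with $z=\widetilde w$ proves (5).

(b) Let $M$ be the polyhedron of all $z\in I^n$ such that $P_z(t_0)=\theta$ for every pattern. Each $z\in M$ realizes all patterns with rise time $\tau$. For linear responses this was shown in Section 2, and in the spanning case $M=\{\widetilde w\}$. Thus (6) holds for all $z\in M$, and $d_m=\inf_{z\in M}D(z,w^{(m)})$ satisfies

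$$d_{m+1}\le d_m-\frac{\eta}{3\tau}e_m^2. \tag{7}$$

We now bound $d_m$ by the next $L$ errors. The letter $C$ denotes constants independent of $m$. By (6) with $z=\widetilde w$, the weights stay in a compact subset of $(0,\infty)^n$. For a pattern $p$ put $r_p(w)=|P_w(t_0)-\theta|$, and let $e_p(w)$ be the error made on $p$ with weights $w$. On bounded sets of weights,

$$r_p(w)\le C|e_p(w)|. \tag{8}$$

If $t_v<T$, this follows from $P_w(t_v)=\theta$ and Lipschitz continuity. If $t_v=T$, it holds because $r_p$ is bounded and $e_p=T-t_0$ is a fixed positive number.

By (4), $\|w^{(m+1)}-w^{(m)}\|_1\le\eta|e_m|$. Each pattern occurs in one of the cycles $m,\dots,m+L-1$, and $r_p$ is Lipschitz in $w$. So (8) yields

$$\max_p r_p(w^{(m)})\le C\sum_{j=m}^{m+L-1}|e_j|.$$

Hoffman's theorem [8] states that, for a solvable finite system of linear equations and inequalities, the distance of a point from the solution set is at most a constant times its largest violation. Since $w^{(m)}\in I^n$, this theorem and (3) give

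$$d_m\le C\operatorname{dist}(w^{(m)},M)^2\le C\sum_{j=m}^{m+L-1}e_j^2 .$$

With (7) we get $d_{m+L}\le(1-c)d_m$ for some $c\in(0,1)$. Therefore $d_m$ decreases geometrically. By (7) the errors, and hence the steps, tend to zero geometrically as well. The weights thus converge geometrically, and their limit lies in the closed set $M$. □

In the model of [16] the hypotheses take a simple form.

COROLLARY. *Let the responses be linear, let $w_{\min}>0$, and let $0<\eta\le w_{\min}^2/\theta$. Present a recurring sequence of patterns whose desired firing times are all produced by some vector in $[w_{\min},w_{\max}]^n$, and let each cycle last until the neuron has fired by itself. Then, for every $n$ and every initial vector in that range, rule (4) converges geometrically to weights that produce all the desired firing times.*

*Proof.* Measure time from the first input spike of the cycle. Every vector in $I^n$ makes the neuron fire by time $\theta/w_{\min}$. Apply Theorem 1 with $\tau=X=\theta/w_{\min}$ and $T=t_0+\tau$. No spike is forced. □

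For $n=1$ and the single pattern $F_1=\{0,t_0\}$, the limit is $\theta/t_0$, and we recover Theorem 1 of [16]. (As shown there, the weight never leaves $I$ in this case.) Note also that part (a) allows every pattern to be new and to be chosen by an adversary. Even then, at most $3\tau D(\widetilde w,w^{(1)})/(\eta\epsilon^2)$ cycles have an error larger than $\epsilon$ in absolute value.

## 4. Learning with Noise

We now admit inhibitory synapses and two kinds of noise.

First, in cycle $m$ the neuron fires when $P_w+\nu_m$ reaches $\theta$. The *membrane noise* $\nu_m$ is any continuous function with $\nu_m(0)<\theta$. It may be random and may depend on the past. We put $\xi_m=|\nu_m(t_v)|/\theta$.

Second, the teacher spike arrives at $t_0+\zeta_m$, so that rule (4) uses $e_m-\zeta_m$ in place of $e_m$. We assume $|\zeta_m|\le\tau$. Conditionally on the past, the present pattern and $\nu_m$, the *jitter* $\zeta_m$ has mean zero and variance at most $\sigma^2\le\tau^2$. The teacher spike here only signals a time and does not depolarize $v$. Errors are still measured from the true $t_0$.

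Let $\widetilde w$ realize all patterns with rise time $\tau$, and put $G(t)=(t-t_0)(P_{\widetilde w}(t)-\theta)/\theta$. In place of $X$ we use a constant $Y>0$ such that, for all patterns and all $t\in[0,T]$,

$$|x_i(t)|\le Y,\qquad \sum_i\widetilde w_ix_i(t)^2\le\theta Y\,(1+G(t)/\tau). \tag{9}$$

Such a constant exists whenever the traces are uniformly bounded. We state the estimate for one cycle separately, as Section 6 needs it too. Its treatment of the logarithm follows [4].

LEMMA. *Let $w$ be positive and $x\in\mathbf R^n$. Let $|e|\le\tau$, $\xi\ge0$ and $G\ge e^2/\tau$ satisfy*

$$e\,(\widetilde w-w)\cdot x/\theta\ge G-|e|\xi,\qquad |x_i|\le Y,\qquad\sum_i\widetilde w_ix_i^2\le\theta Y(1+G/\tau).$$

*Let $\zeta\in[-\tau,\tau]$ have mean zero and variance at most $\sigma^2\le\tau^2$. If $0<\eta\le\theta/(8Y\tau)$, then the weights $w_i'=w_i(1+\eta(e-\zeta)x_i/\theta)$ are positive and*

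$$D(\widetilde w,w)-\mathbf E\,D(\widetilde w,w')\ge\eta\Big(\frac{e^2}{2\tau}-2\tau\xi^2\Big)-\frac{\eta^2Y\sigma^2}{\theta}.$$

*Proof.* We have $|\eta(e-\zeta)x_i/\theta|\le1/4$, and $\ln(1+s)\ge s-s^2$ for $|s|\le1/4$. So the left side is at least

$$\eta(G-|e|\xi)-\frac{\eta^2Y}{\theta}(e^2+\sigma^2)(1+G/\tau).$$

From $e^2\le\tau G$ and $e^2+\sigma^2\le2\tau^2$ we get $(e^2+\sigma^2)(1+G/\tau)\le\sigma^2+3\tau G$. Moreover $3\tau\eta Y/\theta\le3/8$, and

$$|e|\xi\le \frac{e^2}{8\tau}+2\tau\xi^2\le \frac G8+2\tau\xi^2.$$

What remains is at least $\eta(G/2-2\tau\xi^2)-\eta^2Y\sigma^2/\theta$, and $G\ge e^2/\tau$. □

THEOREM 2. *Let $\widetilde w\in I^n$ realize all patterns with rise time $\tau$, and let (9) hold. Then rule (4) has the following properties in the noise model above.*

*(a) For $0<\eta\le\theta/(8Y\tau)$ and every $N$,*

$$\mathbf E\sum_{m=1}^Ne_m^2\le\frac{2\tau}{\eta}D(\widetilde w,w^{(1)})+\frac{2\tau\eta Y\sigma^2}{\theta}N+4\tau^2\sum_{m=1}^N\mathbf E\,\xi_m^2. \tag{10}$$

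*(b) Suppose that there is no membrane noise and that the responses are Lipschitz continuous. Let the patterns be drawn independently of the past, with fixed positive probabilities, from a finite set whose vectors $x(t_0)$ span $\mathbf R^n$. Use deterministic rates $0<\eta_m\le\theta/(8Y\tau)$ with $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$. Then $w^{(m)}\to\widetilde w$ almost surely.*

*Proof.* (a) Inequality (1) holds for $P_w+\nu_m$, so $e(\theta-P_w(t_v))/\theta\ge-|e|\xi_m$. Adding $G(t_v)$ to both sides shows that the Lemma applies with $x=x(t_v)$ and $G=G(t_v)$. Take expectations and sum over the cycles.

(b) Let $f(w)$ be the mean of $e_p(w)^2$ over the patterns. By the Lemma,

$$D(\widetilde w,w^{(m)})+\frac1{2\tau}\sum_{j<m}\eta_jf(w^{(j)})+\frac{Y\sigma^2}{\theta}\sum_{j\ge m}\eta_j^2$$

is a nonnegative supermartingale, and so it converges almost surely. It follows that, almost surely, $\sum_j\eta_jf(w^{(j)})<\infty$, the entropy $D(\widetilde w,w^{(m)})$ converges, and the weights are bounded.

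Since $\sum\eta_j=\infty$, we have $f(w^{(m)})\to0$ along a subsequence. The proof of (8) does not use the signs of the responses. So (8) and the spanning condition give $w^{(m)}\to\widetilde w$ along this subsequence. The limit of the entropy is therefore zero, which proves the claim. □

Thus jitter of the teacher is averaged out completely. Membrane noise, which need not be centred or independent, costs a multiple of its own mean square.

## 5. Lower Bounds

To see how good these bounds are, we consider the following class $\mathcal C(n,k)$ of tasks, for $n\ge4$. The responses are linear, all cycles have the same length $T$, and each synapse receives at most one spike per cycle. The desired times are produced by a vector $\widetilde w\ge0$ with $\sum_i\widetilde w_i\le2k\theta/T$.

We take $I=[0,\infty)$ and $\tau=X=T$, and start from $w_i^{(1)}=2k\theta/(nT)$. Then $\widetilde w_i/w_i^{(1)}\le n$, so $D(\widetilde w,w^{(1)})\le(2k\theta/T)\ln n$. Without noise, Theorem 1 with $\eta=\theta/T^2$ gives

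$$\sum_m e_m^2\le6\,kT^2\ln n. \tag{11}$$

Condition (9) holds with $Y=2T$. To see this, multiply

$$x_i(t)^2\le2x_i(t_0)^2+2(x_i(t)-x_i(t_0))^2\le2Tx_i(t_0)+2(t-t_0)(x_i(t)-x_i(t_0))$$

by $\widetilde w_i$ and sum over $i$. With jitter but no membrane noise, choose

$$\eta=\min\Big\{\frac{\theta}{16T^2},\ \frac{\theta}{\sigma T}\sqrt{\frac{k\ln n}{N}}\Big\}.$$

Then (10) becomes

$$\mathbf E\sum_{m=1}^Ne_m^2\le64\,kT^2\ln n+8\,\sigma T\sqrt{Nk\ln n}. \tag{12}$$

We compare this with two kinds of competitors. A *learner* is any procedure, possibly randomized, that computes a prediction $t_v$ from the present input spikes and all earlier input and teacher spikes. It need not be a neuron.

An *additive rule* is a deterministic rule that starts from equal weights and, in each cycle, adds equal amounts to synapses whose spikes arrived at equal times. The amounts may depend on the whole history, and the weights may take any real values. The single-neuron forms of SpikeProp [3], ReSuMe [15] and the local rule of [14] are of this kind when started from equal weights and run without weight bounds.

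Part (b) below uses Assouad's method (see [18]). Part (c) adapts the Hadamard matrix argument of Kivinen, Warmuth and Auer [11].

THEOREM 3. *Let $n\ge4$, let $k\le\sqrt n$ be a positive integer, and put $B=\lfloor\frac12\log_2n\rfloor$. Let $N\ge kB$.*

*(a) Every learner has expected total squared error at least $kBT^2/64$ in $N$ cycles of some noise-free task in $\mathcal C(n,k)$.*

*(b) Let $0<\sigma\le T/4$ and $n\ge4k^2NT^2/\sigma^2$. There is a distribution of independent centred jitter, bounded by $\sigma$, under which every learner has expected total squared error at least $\sigma T\sqrt{NkB}/400$ in $N$ cycles of some task in $\mathcal C(n,k)$.*

*(c) If $n$ is a power of two, every additive rule has total squared error at least $(n-1)T^2/64$ in $n-1$ cycles of some noise-free task in $\mathcal C(n,1)$.*

*Proof.* Choose units with $\theta=T=1$. For (a) and (b) it suffices to bound the mean error on a random task.

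Let $q,R$ be positive integers with $kq2^B\le n$ and $kBR\le N$. Form $k$ disjoint groups, each consisting of $q$ blocks of $2^B$ synapses. Label the synapses of each block by the strings in $\{-1,1\}^B$. Choose one synapse in every block, uniformly and independently, and give it target weight $2/q$. All other target weights are zero, so the total is $2k$.

There is one phase of $R$ cycles for each group and each of the $B$ label positions. In each cycle of a phase draw a fresh uniform vector $h\in\{-1,1\}^q$. A synapse in block $j$ of the group, whose label has the entry $y$ at that position, receives a spike at time $(1+h_jy)/8$. Synapses outside the group are silent.

Let $b_j$ be the entry of the chosen synapse of block $j$ at that position. The target potential is at most $1/2$ at time $1/4$ and has slope $2$ afterwards. It reaches $1$ at

$$t_0=\frac58+\frac{h\cdot b}{8q}\in\Big[\frac12,\frac34\Big].$$

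The vectors $b$ of different phases are independent and uniform. The mean squared error of a prediction is at least the mean conditional variance of $t_0$ given $h$ and the past observations. Since $h$ is independent of $b$ and the past, and has identity covariance,

$$\mathbf E\,e^2\ge\frac1{64q^2}\sum_{j=1}^q\mathbf E\operatorname{Var}(b_j\mid\text{past}). \tag{13}$$

(a) Take $q=R=1$. In each of the $kB$ cycles the variance in (13) equals $1$.

(b) Take $R=\lfloor N/(kB)\rfloor$ and $q=\lceil\sqrt R/\sigma\rceil\le2\sqrt R/\sigma$. Then $kq\le\sqrt n$, so the blocks fit. Let the jitter have density $g(s)=\sigma^{-1}\cos^2(\pi s/(2\sigma))$ on $[-\sigma,\sigma]$. As $\|(\sqrt g)'\|_2^2=\pi^2/(4\sigma^2)$, for every shift $a$ we have

$$\int\sqrt{g(s)g(s-a)}\,ds=1-\tfrac12\big\|\sqrt g-\sqrt{g(\cdot-a)}\big\|_2^2\ge1-\frac{\pi^2a^2}{8\sigma^2}.$$

Reveal all hidden label entries except $b_j$. This can only reduce the mean conditional variance of $b_j$. Given the vectors $h$, the remaining information on $b_j$ consists of at most $R$ independent observations, each of which is shifted by $1/(4q)$ when $b_j$ changes sign. Their two possible joint densities $p_+$ and $p_-$ therefore satisfy

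$$\int\sqrt{p_+p_-}\ge1-\frac{R\pi^2}{128q^2\sigma^2}\ge1-\frac{\pi^2}{128}>0.9 .$$

By Bayes' formula and the Cauchy–Schwarz inequality,

$$\mathbf E\operatorname{Var}(b_j\mid\text{past})\ge\int\frac{2p_+p_-}{p_++p_-}\ge\Big(\int\sqrt{p_+p_-}\Big)^2>\frac12 .$$

By (13) and $R\ge N/(2kB)$, the expected total error is at least

$$\frac{kBR}{128q}\ge\frac{kB\sigma\sqrt R}{256}\ge\frac{\sigma\sqrt{NkB}}{400}.$$

(c) Let $h^0,\dots,h^{n-1}\in\{-1,1\}^n$ be the mutually orthogonal rows of a Hadamard matrix, with $h^0=(1,\dots,1)$. Let $\widetilde w=(2,0,\dots,0)$. In cycle $m$, synapse $i$ receives a spike at time $(1+s_mh_i^m)/8$, where the sign $s_m$ is still to be chosen.

The update in cycle $m$ lies in the span of $h^0$ and $h^m$. Hence $w^{(m)}$ lies in the span of $h^0,\dots,h^{m-1}$ and is orthogonal to $h^m$. The early and the late synapses thus have the same total weight, so the potential and $t_v$ do not depend on $s_m$. The two possible values of $t_0$ differ by $1/4$. One choice of $s_m$ therefore gives $|e_m|\ge1/8$. □

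In the stated ranges, then, both (11) and (12) are optimal up to absolute constants. Unlimited memory and computation improve on the local rule (4) by at most a constant factor.

## 6. Learning in Recurrent Networks

Finally we let neurons fire repeatedly and drive one another. Consider an arbitrary finite network with excitatory and inhibitory synapses, and a finite set of patterns on a cycle $[0,T]$. Each pattern prescribes the spikes of the input neurons and a desired spike train for every other neuron. Neurons receive the *actual* spikes of their predecessors, so errors propagate during learning.

We assume a delay and an absolute refractory period, both given by some $d>0$. The responses are bounded, Lipschitz continuous and zero on $(-\infty,d]$. The potential of $v$ is $w_v\cdot x_v(t)-R_v(t)$. Here $R_v(t)=\sum_{s<t}\rho(t-s)$ is summed over the spikes of $v$, and the reset function $\rho$ is bounded and Lipschitz continuous on $[0,\infty)$. A neuron fires as soon as its potential is at least $\theta$ and at least time $d$ has passed since its last spike, if there was one. Every cycle starts from rest.

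Append the dummy time $T$ to each desired train, and assume that desired times are positive and at least $2d$ apart within each train. Fix $0<\delta\le d/2$, and cut the cycle of each neuron at distance $\delta$ after each genuine desired spike. This gives *windows*, closed on the right. Each window $\beta$ contains one desired time $t^*_\beta$, which is $T$ for the final window. A neuron that has been silent in a non-final window is made to fire at its end.

Let $t_\beta$ be the first spike in $\beta$, with $t_\beta=T$ for an empty final window. Put $e_\beta=t_\beta-t^*_\beta$ and $s_\beta=\min(t_\beta,t^*_\beta)$. At the end of the cycle, synapse $i$ of neuron $v$ is changed by

$$\Delta w_{v,i}=\eta\sum_{\beta\text{ window of }v}\exp(-\lambda s_\beta)\;e_\beta\,\frac{w_{v,i}\,x_{v,i}(t_\beta)}{\theta}. \tag{14}$$

This is rule (4) with a learning rate that decays during the cycle. The idea of giving priority to early errors is taken from [14]. Here all spikes are corrected at once, and no neuron needs to know the errors of another.

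For a window $\beta$ of $v$, let $\widetilde x_v$ be the traces produced by the input spikes and the desired spikes. Let $\widetilde R_\beta$ be the reset produced by the desired spikes in the earlier windows of $v$. We say that admissible weights $\widetilde w$ *realize* the patterns if, for some $\tau\ge T$, the function $\widetilde P_\beta=\widetilde w_v\cdot\widetilde x_v-\widetilde R_\beta$ satisfies inequality (2), with $t_0=t^*_\beta$, throughout every window $\beta$. By the argument of Section 2, this holds for small $\delta$ whenever $\widetilde w$ generates the desired trains by crossings of positive derivative and the potentials are strictly below $\theta$ at all other times.

THEOREM 4. *Let $\widetilde w$ realize a finite set of patterns in such a network. There are $\eta_0,\lambda_0>0$ such that for $0<\eta\le\eta_0$ and $\lambda\ge\lambda_0$, any positive initial weights in $I$ and any order of presentation, rule (14) satisfies*

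$$\sum_{m\ge1}\sum_\beta e_{m,\beta}^2\le\frac{4\tau\exp(\lambda T)}{\eta}\,D(\widetilde w,w^{(1)}). \tag{15}$$

*After finitely many cycles no spike is forced, and every non-final window contains exactly one spike. Suppose in addition that $\widetilde w$ is positive, the sequence is recurring, and for each neuron the vectors $\widetilde x_v(t^*_\beta)$ of its non-final windows span its weight space. Then the weights converge geometrically to $\widetilde w$.*

*Proof.* We first check the analogue of (1), namely

$$e_\beta\big(\theta-w_v\cdot x_v(t_\beta)+R_v(t_\beta)\big)\ge0. \tag{16}$$

If $e_\beta<0$, the spike is not forced, so the potential is at least $\theta$. If $e_\beta>0$, the neuron is silent and not refractory on $(t^*_\beta,t_\beta)$. By continuity its potential at $t_\beta$ is then at most $\theta$.

Next we show that, with a constant independent of $w$, $\eta$ and $\lambda$,

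$$\|x_v(t_\beta)-\widetilde x_v(t_\beta)\|_1+|R_v(t_\beta)-\widetilde R_\beta(t_\beta)|\le C\sum_{\alpha:\ s_\alpha\le s_\beta-d/2}|e_\alpha|. \tag{17}$$

If a window $\alpha$ contains $r\ge1$ spikes after its first, then $t_\alpha+rd\le t^*_\alpha+d/2$, and so $r\le2|e_\alpha|/d$. Let $\ell$ be a Lipschitz constant and $A$ a bound for the responses and the reset. Replacing the actual spikes in $\alpha$ by the desired one changes a trace or the reset by at most $(\ell+2A/d)|e_\alpha|$. Dummy spikes at $T$ contribute nothing.

A trace at time $t_\beta$ is affected only if $s_\alpha+d<t_\beta$, and $t_\beta\le s_\beta+d/2$. The reset is affected only by earlier windows of $v$. For these, $t_\alpha\le t_\beta-d$ and $t^*_\alpha\le t^*_\beta-d$, so $s_\alpha\le s_\beta-d$. This proves (17).

Put $\xi_\beta=|\widetilde w_v\cdot x_v(t_\beta)-R_v(t_\beta)-\widetilde P_\beta(t_\beta)|/\theta$. By (2) and (16),

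$$e_\beta\,(\widetilde w_v-w_v)\cdot x_v(t_\beta)/\theta\ge e_\beta^2/\tau-|e_\beta|\xi_\beta .$$

Each non-input neuron fires at most $T/d+1$ times, so the traces are uniformly bounded. Choose $Y$ such that $|x_{v,i}|\le Y$ and $\sum_i\widetilde w_{v,i}x_{v,i}^2\le\theta Y$ always hold. Let $J$ bound the total number of windows in a pattern, and put

$$\eta_0=\frac{\theta}{8JY\tau},\qquad\eta_\beta=J\eta\exp(-\lambda s_\beta).$$

Before resetting to $I$, the new weight vector of the network is an average of $J$ vectors. Each of them either equals $w$ or results from applying (4) in a single window $\beta$ with rate $\eta_\beta$. By convexity of $D$ and the Lemma, with $\sigma=0$ and $G=e_\beta^2/\tau$, the entropy decreases in the cycle by at least

$$\frac1J\sum_\beta\eta_\beta\Big(\frac{e_\beta^2}{2\tau}-2\tau\xi_\beta^2\Big).$$

For every $\alpha$ in the sum (17) we have $\eta_\beta\le\exp(-\lambda d/2)\,\eta_\alpha$. So (17) and the Cauchy–Schwarz inequality give

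$$\sum_\beta\eta_\beta\xi_\beta^2\le C'J^2\exp(-\lambda d/2)\sum_\alpha\eta_\alpha e_\alpha^2,$$

where $C'$ is again independent of $w$, $\eta$ and $\lambda$. Choose $\lambda_0$ with $C'J^2\exp(-\lambda_0d/2)\le1/(8\tau^2)$. The decrease is then at least $\eta\exp(-\lambda T)\sum_\beta e_\beta^2/(4\tau)$, and summation proves (15).

In particular, $|e_\beta|<\delta$ for all windows from some cycle on. This excludes forced spikes and, by $r\le2|e_\beta|/d$, second spikes in a window.

From then on, the spike in a non-final window occurs strictly after the end of any preceding refractory period. The potential at that spike thus equals $\theta$, which is also the value of $\widetilde P_\beta(t^*_\beta)$. The weights are bounded, so (17) and Lipschitz continuity yield

$$|(w_v-\widetilde w_v)\cdot\widetilde x_v(t^*_\beta)|\le C\Big(\sum_\alpha e_\alpha^2\Big)^{1/2}.$$

By (14), the step of the weights obeys a bound of the same form. These two estimates and the decrease of the entropy are exactly what the proof of Theorem 1(b) uses. Under the additional hypotheses that proof applies with $M=\{\widetilde w\}$ and with the Euclidean norm of the error vector in place of $|e_m|$. □

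By (15), any stray spikes in final windows occur at times tending to the end of the cycle. The factor $\exp(\lambda T)$ can be very large, and we make no claim that (15) is optimal.

## 7. Conclusions

A single timing error is enough to train all synapses of a neuron at once, if each takes a share equal to its share of the potential. With this rule the convergence theorem of Ruf and Schmitt holds, at the same learning rate, for any number of synapses and any finite realizable set of recurring patterns. Under a steepness condition on the target, the error bounds extend to general responses, inhibition and noise. For linear responses they are optimal among all learners in the ranges of Theorem 3.

Several questions remain. For general responses our proof of geometric convergence requires the patterns to determine the weights, and otherwise we obtain square-summable errors. Under persistent membrane noise we bound the error but do not prove convergence of the weights. For networks we need a desired spike train for every neuron. It would be interesting to know whether hidden neurons can be admitted, and whether the factor $\exp(\lambda T)$ can be replaced by a polynomial.
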